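\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sumd}{\sum\nolimits^{\neq}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}
\title{Local limit theorems for the final product of branching
processes with arbitrary types and polling systems in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study branching processes with an arbitrary set of types whose
particles produce a final product. Under uniform moment and
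aperiodicity conditions on the one-step reproduction laws, we show that
scaling limits of the total product which obey a truncated moment bound
automatically hold in local form. Nothing is assumed about criticality,
irreducibility or the law of the environment. In particular, with
$r\geq3$ moments, every tail that varies regularly with index $-\kappa$,
$0<\kappa<r-1$, has the corresponding local asymptotics. We then consider
uniformly elliptic subcritical processes with immigration, and polling
systems with switch-over times, in an iid environment. From the power
tail of the model without immigration we derive exact local asymptotics
for the product of a life period and for the busy period. For
$\kappa<1$ we also find the asymptotics of the probability that the
server is idle.
\end{abstract}

\section{Introduction}

Vatutin \cite{V1,V2} proved that the final product accumulated by a
subcritical multitype branching process in random environment has,
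under a condition of Kesten type, a tail equivalent to $Cy^{-\kappa}$.
He deduced two-sided power bounds for the tail of the busy period of a
polling system with random parameters and positive switch-over times.
Such results do not determine the probability of an interval of fixed
length. That information is needed, for example, in the renewal theory
of null recurrent systems.

We show that the passage from tails to local probabilities can be made
once for a large class of models. Our main estimate bounds the
derivatives of the characteristic function of the total product by
truncated moments of the product itself. It holds on any type space,
under uniform moment and aperiodicity conditions on a single act of
reproduction. Since the bound is linear in the distribution, it can be
averaged over any environment. The uniformity is a real restriction: it
excludes the unbounded mean matrices allowed in \cite{V1,V2}. Some
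restriction is necessary, because the local theorem can fail under the
hypotheses of those papers.

Sections \ref{Sdef} and \ref{Smain} contain the definitions and the
results on branching processes. The proofs occupy Sections
\ref{Saux}--\ref{Slife}. Polling systems are treated in
Section~\ref{Spoll}.

\section{Branching processes with final product}\label{Sdef}

Let $\mathcal X$ be a measurable space of types. A particle of type $x$
produces, independently of the other particles, a finite number $N$ of
children, of types $x_1,\dots,x_N$, and an amount $\varphi\in[0,\infty)$
of final product. The joint law of these objects depends measurably on
$x$. We write $\Pb_x$ for the law of the process started by one particle
of type $x$, and $\Phi\in[0,\infty]$ for the product of all its
particles. Put
\[
W:=1+N+\varphi,\qquad \cA g(x):=\E_x\sum_{j=1}^N g(x_j).
\]
The symbol $\sumd$ denotes a sum over ordered $k$-tuples
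$(j_1,\dots,j_k)$ of distinct children. For $k=0$ it is read as $1$.

We treat two cases together. In the \emph{arithmetic case} all amounts
of product are integers, and the numbers $T\in[1,2\pi)$ and
$\Delta\in\mathbb N$ are called admissible. In the \emph{non-arithmetic
case} all $T\geq1$ and $\Delta>0$ are admissible. An integer $r\geq3$ is
fixed throughout.

\medskip
\textbf{Condition A.} There are positive constants $K,\varepsilon$ and,
for each admissible $T$, a constant $c_T>0$ such that the following hold
for all $x$.
\begin{itemize}
\item[(A1)] For integers $a,k\geq0$ with $a+k<r$ and measurable $g\geq0$,
\[
\E_x\Big[W^{r-a-k}\varphi^a\sumd g(x_{j_1},\dots,x_{j_k})\Big]
\leq K\,\E_x\Big[\varphi^a\sumd g(x_{j_1},\dots,x_{j_k})\Big].
\]
\item[(A2)] For real $t$ and measurable $s:\mathcal X\to\{z\in\mathbb C:|z|=1\}$,
\[
1-\Big|\E_xe^{it\varphi}\prod_{j=1}^Ns(x_j)\Big|^2
\geq\varepsilon\,\cA|1-s|^2(x).
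\]
\item[(A3)] $|1-\E_xe^{it\varphi}|^2\geq c_Tt^2\,\E_x\varphi$ for $|t|\leq T$.
\end{itemize}

Here (A1) bounds the moments of a family, also when some of its members
are prescribed. It is similar in spirit to the regularity assumption of
Kersting \cite{Ker}. Conditions (A2) and (A3) express aperiodicity.

\begin{example}\label{Ebrw}\rm
Let $\varphi\in\{0,1\}$ be a function of the type, so that $\Phi$ counts
the particles in a given subset of $\mathcal X$. Condition A holds, in
the arithmetic case, for each of the following models, and any set of
types may in addition be declared childless.

(a) The children form a Poisson process whose total intensity is bounded
in $x$. Then (A1) follows from the Mecke formula, and the left side of
(A2) is $1-\exp(-\cA|1-s|^2(x))$.

(b) $N$ has a fixed law with a finite $r$th moment, and the differences
of its possible values have greatest common divisor $1$. The types of
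the children are iid, independent of $N$, with an arbitrary law
depending on $x$. Then (A1) is immediate. If $F$ is the generating
function of $N$, (A2) reduces to $1-|F(z)|^2\geq c(1-\operatorname{Re}z)$
for $|z|\leq1$. Away from $z=1$ this holds by compactness. Near $z=1$ it
follows from $|F(\rho e^{i\theta})|^2\leq F(\rho)^2-c\theta^2$.
\end{example}

A simple sufficient condition for Condition A is the following form of
uniform ellipticity (see Lemma \ref{LE}).

\medskip
\textbf{Condition E.} There are constants $m,K,\varepsilon,c_T$ such that
the following hold for all $x$. We have $\E_xW^r\leq K$, and the types of
the children lie in a set $J_x$ with at most $m$ elements. There is a
probability measure $\nu_x$ such that
\[
\Pb_x(\text{the types of the children form }\mathbf k,\ \varphi\in\cdot\,)
\geq\varepsilon\nu_x(\cdot)
\]
for every multiset $\mathbf k$ of fewer than $r$ elements of $J_x$,
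including the empty one, and, for every admissible $T$,
\begin{equation}\label{nu}
\int(1-\cos tz)\,\nu_x(dz)\geq c_Tt^2,\qquad |t|\leq T.
\end{equation}

An $m$-type process in a random environment $\HH$ fits into this scheme
whatever the law of $\HH$. One takes as types the triples $(i,n,\HH)$,
where $n$ is the generation, and lets the initial type be random.

We next recall the model with immigration from \cite{V2}. Let
$\HH=(\HH_0,\HH_1,\dots)$ be iid. The element $\HH_n$ specifies the law
of the offspring vector and product $(\xi_i(n;k);\varphi_i(n;k))$ of the
$k$th particle of type $i\leq m$ in generation $n$. It also specifies the
law of a vector of immigrants and an additional product
$(\eta(n+1);\psi(n+1))$. Given $\HH$, all these pairs are independent.
Starting from $\mathbf V(0)=\mathbf z\neq\mathbf0$, put
\[
\mathbf V(n+1):=\eta(n+1)+\sum_{i=1}^m\sum_{k=1}^{V_i(n)}\xi_i(n;k).
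\]
The life period has length $\Upsilon:=\min\{n:\mathbf V(n)=\mathbf0\}$ and
final product
\[
\Theta:=\sum_{n=0}^{\Upsilon-1}\Big(\psi(n+1)
+\sum_{i=1}^m\sum_{k=1}^{V_i(n)}\varphi_i(n;k)\Big).
\]
The process without immigration is denoted by $\mathbf Z(n)$ and its total
product by $\Phi$. We write $\Pb_\HH$, $\E_\HH$ for probability and
expectation given $\HH$, and $\|\cdot\|$ for the sum of the absolute
values of the entries. Let $A_n$ be the conditional mean offspring matrix
and $\mathbf C_n$ the vector of conditional mean products in generation
$n$. Set
\[
\Pi_n:=A_0\cdots A_{n-1},\qquad \alpha:=\lim_{n\to\infty}n^{-1}\E\log\|\Pi_n\|.
\]
The process is called subcritical if $\alpha<0$.

Local theorems have so far been proved for particular models. The
classical ones are due to Otter \cite{Ot} for the total progeny of a
Galton--Watson process, and to Kesten, Ney and Spitzer \cite{KNS} and
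Dubuc and Seneta \cite{DS} for its generation sizes. Recent results
concern single-type processes in varying environment \cite{XZ} and with
immigration \cite{STW}. Estimating derivatives of iterated generating
functions on the unit circle is a standard tool in this subject.
Maillard \cite{Ma}, following an idea of Pemantle, obtained local
asymptotics for branching Brownian motion with absorption by singularity
analysis. We know of no earlier local theorem that is uniform over type
spaces and environments.

\section{Statement of main results}\label{Smain}

We begin with the known tail theorem, in a special case that suffices
for us.

\begin{theorem}[\cite{V1}; {\cite[Theorem 7]{V2}}]\label{TV}
Consider an $m$-type process in an iid environment with $\alpha<0$ and
\[
\kappa:=\inf\{v>0:\lim_n(\E\|\Pi_n\|^v)^{1/n}>1\}\in(0,\infty).
\]
Assume that a particle of any type has a child of any given type with
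$\Pb_\HH$-probability at least $\varepsilon$. Assume that
$\E\varphi_i>0$ and $\E(\|\xi_i\|+\varphi_i)^\sigma<\infty$ for some
$\sigma>\kappa$, and, if $\kappa\leq1$, that
$\E_\HH(\|\xi_i\|+\varphi_i)^2$ is bounded. Assume finally Condition T:
$y^\kappa\Pb(\langle\mathbf u,\sum_{n\geq0}\Pi_n\mathbf C_n\rangle>y)$
converges, as $y\to\infty$, to a continuous positive function of the
nonnegative unit vector $\mathbf u$. Then for every $\mathbf z\neq\mathbf0$
\begin{equation}\label{tail}
\Pb(\Phi>y\,|\,\mathbf Z(0)=\mathbf z)\sim C(\mathbf z)y^{-\kappa},
\qquad C(\mathbf z)\in(0,\infty).
\end{equation}
\end{theorem}

Sufficient conditions for Condition T are given by Kesten \cite{Kes}; see
\cite[Theorem 10]{V2}. Our basic estimate is the following.

\begin{theorem}\label{Tder}
Assume Condition A, and let $T$ be admissible. For every $x$ the function
$h_x(t):=\E_x[e^{it\Phi};\Phi<\infty]$ has a locally Lipschitz derivative
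of order $r-1$ on $(0,T)$, and
\begin{equation}\label{der}
t^p|h_x^{(p)}(t)|\leq C\,\E_x(1\wedge t\Phi)^{p\wedge(r-1)},
\qquad 0<t<T,\quad 1\leq p\leq r
\end{equation}
(almost everywhere if $p=r$). The constant $C$ depends only on
$r,K,\varepsilon,T$ and $c_T$.
\end{theorem}

It yields the main result of the paper. In this theorem and its two
corollaries each process starts with one particle, whose type may be random.

\begin{theorem}\label{Tloc}
Let $0<\beta<r-1$, and let $\Delta$ be admissible.

1) Under Condition A,
\[
\Pb(y<\Phi\leq y+\Delta)\leq Cy^{-1}\,\E(1\wedge\Phi/y)^\beta,\qquad y\geq1,
\]
where $C$ depends only on $r,\beta,\Delta$ and the constants of Condition A.

2) Let $\Phi_n$ be the total products of processes that satisfy
Condition A with common constants. Let $a_n\to\infty$ and $b_n>0$ be such
that
\begin{equation}\label{hyp}
\sup_n\frac{\E(1\wedge\Phi_n/a_n)^\beta}{b_n}<\infty,\qquad
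\frac{\Pb(\Phi_n/a_n\in\cdot\,)}{b_n}\to\nu\ \text{ vaguely on }(0,\infty).
\end{equation}
Then $\nu$ has a continuous density $g$ on $(0,\infty)$, and
\begin{equation}\label{loc}
\frac{a_n}{b_n}\,\Pb(y<\Phi_n\leq y+\Delta)-\Delta\,g(y/a_n)\to0
\end{equation}
uniformly for $y/a_n$ in compact subsets of $(0,\infty)$.
\end{theorem}

\begin{corollary}\label{Crv}
Assume Condition A. If $\Pb(\Phi>y)$ varies regularly with index
$-\kappa$, where $0<\kappa<r-1$, then for every admissible $\Delta$
\[
\Pb(y<\Phi\leq y+\Delta)\sim\frac{\kappa\Delta}{y}\,\Pb(\Phi>y),
\qquad y\to\infty.
\]
\end{corollary}

For a slowly varying tail Theorem \ref{Tloc} gives only that the left
side is $o(\Pb(\Phi>y)/y)$.

\begin{corollary}\label{Cgen}
Let $\mathbf Z(n)$ be an $m$-type process in any varying or random
environment. Suppose that all offspring laws have $r$th moment at most
$K$ and give mass at least $\varepsilon$ to every $\mathbf k$ with
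$\|\mathbf k\|<r$. If $a_n\to\infty$ and the law of $\|\mathbf Z(n)\|/a_n$
given $\mathbf Z(n)\neq\mathbf0$ converges weakly, then the restriction of
the limit to $(0,\infty)$ has a continuous density $g$, and
\[
a_n\Pb(\|\mathbf Z(n)\|=j\,|\,\mathbf Z(n)\neq\mathbf0)-g(j/a_n)\to0
\]
uniformly for $j/a_n$ in compact subsets of $(0,\infty)$.
\end{corollary}

The product of a life period needs a further argument, because
immigration continues only while the population is alive.

\begin{theorem}\label{Tlife}
Consider an $m$-type process with immigration in an iid environment.
Suppose that, almost surely and with nonrandom constants, the reproduction
laws satisfy Condition E and $\E_\HH(1+\|\eta\|+\psi)^r\leq K$. Suppose
also that $\Pb(\eta=\mathbf0)>0$, $\alpha<0$, and (\ref{tail}) holds with
$0<\kappa<r-1$. Then there is $C_I\in(0,\infty)$ such that, for every
admissible $\Delta$, as $y\to\infty$,
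\begin{equation}\label{life}
\Pb(\Theta>y)\sim C_Iy^{-\kappa},\qquad
\Pb(y<\Theta\leq y+\Delta)\sim\kappa C_I\Delta\,y^{-\kappa-1}.
\end{equation}
\end{theorem}

The first relation in (\ref{life}) is Theorem 9 of \cite{V2} under the
hypotheses of that paper; the new assertion is the second. If each $J_x$
contains all $m$ types, then by Theorem \ref{TV} one may assume
Condition T in place of (\ref{tail}).

The next two examples show that the hypotheses of Theorem \ref{TV} alone
do not imply a local theorem.

\begin{example}\rm
\emph{Condition (A2) cannot be dropped.} Let $m=1$ and $\varphi\equiv1$.
With probability $16/33$ the environment gives every particle exactly two
children. With probability $17/33$ it gives each particle one child with
probability $1/17$ and none otherwise. Then (A1) and (A3) hold for every
$r$, $\kappa=1$, and $\log2/\log17$ is irrational. Kesten's theorem and
Theorem \ref{TV} give $\Pb(\Phi>y)\sim C/y$.

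Condition on $4j$ generations of the first kind followed by $j+1$ of the
second. The process is then extinct with probability at least $16/17$.
By Chebyshev's inequality, $\Phi$ lies with probability at least $1/2$ in
a fixed set of $O(4^j)$ integers of order $16^j$. Hence there are
$n_j\asymp16^j$ with
\[
\Pb(\Phi=n_j)\geq c\,\big(\tfrac14(16/33)^4(17/33)\big)^j\geq c\,141^{-j},
\]
and so $n_j^2\,\Pb(\Phi=n_j)\to\infty$.
\end{example}

\begin{example}\rm
\emph{Moments of order less than $\kappa+1$ do not suffice.} Take a
single-type process with $\varphi\equiv1$ and $\kappa>1$ satisfying
Condition E and the hypotheses of Theorem \ref{TV}. Replace $\varphi$ by
an independent variable with $\Pb(\varphi=2^j)=c2^{-j\sigma}$, $j\geq0$,
where $\kappa<\sigma<\kappa+1$. Then (\ref{tail}) still holds, but
$\Pb(\Phi=2^j)\geq c'2^{-j\sigma}$. Thus for non-integer $\kappa>1$ our
requirement of $r=\lfloor\kappa\rfloor+2$ moments is optimal among
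integer orders.
\end{example}

\section{Auxiliary results}\label{Saux}

Below, $C$ and $c$ denote positive constants whose values may change from
line to line. They never depend on the type or on the realization of the
environment. For complex $Y$ we put $\Var Y:=\E|Y-\E Y|^2$.

\begin{lemma}\label{LE}
Condition E implies Condition A, with constants depending only on $r$ and
the constants of Condition E. This remains true if (\ref{nu}) is waived
for types with $\varphi\equiv0$.
\end{lemma}

\textbf{Proof}. By (\ref{nu}) we have $\int z^2\,d\nu_x\geq c$, while
$\int z^3\,d\nu_x\leq K/\varepsilon$. The inequalities of Cauchy--Schwarz
and Jensen give $\int z^a\,d\nu_x\geq c$ for $a=0,\dots,r$. Both
expectations in (A1) are linear combinations of the values
$g(y_1,\dots,y_k)$, $y_i\in J_x$. On the left each coefficient is at most
$\E_xW^r\leq K$. On the right it is at least $\varepsilon\int z^a\,d\nu_x$.
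This proves (A1).

Let $U:=e^{it\varphi}\prod_js(x_j)$ and $y\in J_x$. The empty family and
the family with one child of type $y$ give
\[
\Var U\geq\varepsilon\int\big(|e^{itz}-\E U|^2+|e^{itz}s(y)-\E U|^2\big)\nu_x(dz)
\geq\frac\varepsilon2|1-s(y)|^2.
\]
Since $\cA|1-s|^2(x)\leq K\max_{y\in J_x}|1-s(y)|^2$, we get (A2).

For $|t|\leq t_0$ with $t_0$ small,
$|\E_x\sin t\varphi|\geq|t|\E_x\varphi-K|t|^3/6\geq c|t|$. For
$t_0\leq|t|\leq T$ we have $\E_x(1-\cos t\varphi)\geq\varepsilon c_Tt_0^2$.
This proves (A3). If $\varphi\equiv0$, then (A3) and the cases $a\geq1$ of
(A1) are trivial, and the rest of the proof does not use (\ref{nu}). \fin

Without its last term, the next inequality is of the same kind as the
Schwarz--Pick inequality for the polydisc. The last term is a quadratic
gain, which will absorb all the nonlinear terms in Section \ref{Schar}.

\begin{lemma}\label{Lkey}
Assume (A1) and (A2). There is $c_0=c_0(K,\varepsilon)>0$ such that, for
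all $x$, all real $t$ and all measurable $f:\mathcal X\to\mathbb C$ with
$|f|\leq1$, the variable $Y:=e^{it\varphi}\prod_jf(x_j)$ satisfies
\[
1-|\E_xY|^2\geq\E_x\sum_j(1-|f(x_j)|^2)\prod_{i\neq j}|f(x_i)|
+c_0\,\cA|1-f|^2(x).
\]
\end{lemma}

\textbf{Proof}. We omit $x$. Put $\rho_j:=|f(x_j)|$, $d:=1-|f|$,
$d_j:=d(x_j)$, $S:=\sum_jd_j$, and
\[
D=D(\rho_1,\dots,\rho_N):=1-\prod_j\rho_j^2-\sum_j(1-\rho_j^2)\prod_{i\neq j}\rho_i.
\]
We must show that $\Sigma:=\Var Y+\E D\geq c_0\cA|1-f|^2$.

If $N\leq1$, then $D=0$. Otherwise, with $a=\rho_1$ and
$b=\rho_2\cdots\rho_N$,
\[
D(\rho_1,\dots,\rho_N)=(1-a)(1-b)(1-ab)+aD(\rho_2,\dots,\rho_N).
\]
By induction and symmetry, $D\geq0$ and $D\geq(d_jd_k)^2$ for all $j\neq k$.

Apply (A2) with $t=0$ and $s=e^{i\theta d}$, divide by $\theta^2$ and let
$\theta\to0$. This gives $\Var S\geq\varepsilon\cA d^2$. Write
$|Y|=1-S+Z$. Then $0\leq Z\leq\min(S,\sum_{j<k}d_jd_k)$. For any $L>0$ we
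therefore have $Z^2\leq L^4D$ on $\{N\leq L\}$, and
$Z^2\leq L^{-1}N^2\sum_jd_j^2$ on $\{N>L\}$. Using (A1), $r\geq3$ and
$\Var|Y|\leq\Var Y$, we obtain
\[
\varepsilon\cA d^2\leq2\Var|Y|+2\E Z^2
\leq2\Var Y+2L^4\E D+\frac{2K}{L}\cA d^2.
\]
The choice $L=4K/\varepsilon$ yields $\cA d^2\leq C\Sigma$.

Now let $s:=f/|f|$, with $s:=1$ where $f=0$, and let
$U:=e^{it\varphi}\prod_js(x_j)$. Then $|U-Y|\leq S$, and
$\E S^2\leq K\cA d^2$ by (A1). By (A2),
\[
\varepsilon\cA|1-s|^2\leq\Var U\leq2\Var Y+2\E S^2\leq C\Sigma.
\]
It remains to note that $|1-f|\leq|1-s|+d$. \fin

To invert characteristic functions we combine Stone's smoothing \cite{St}
with a dyadic decomposition of frequencies. Fix an even real Schwartz
function $\vartheta$ whose Fourier transform equals $1$ on $[-1,1]$ and
vanishes outside $[-2,2]$. Put
$\vartheta_\delta(z):=\delta^{-1}\vartheta(z/\delta)$. A real Schwartz
function $f$ is a \emph{test function} if $\widehat f$ has compact support
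in $(-T,T)$ for an admissible $T$. For such $f$ and a random variable
$X\in[0,\infty]$ set
\[
I_X(\delta,y):=\E[X^r(f*\vartheta_\delta)(X-y);X<\infty].
\]
For $\delta\leq1/T$ this equals $I_X(0,y):=\E[X^rf(X-y);X<\infty]$. We
need two further facts.

First, suppose that $h(t):=\E[e^{itX};X<\infty]$ has a locally Lipschitz
derivative of order $r-1$ on $(0,T)$. The Fourier transform of
$f*(\vartheta_\delta-\vartheta_{\delta/2})$ is smooth, bounded uniformly
in $\delta$, and supported in $\{1/\delta\leq|t|\leq4/\delta,\ |t|<T\}$.
Fourier inversion and $r$ integrations by parts give, for all $y$,
\begin{equation}\label{dyad}
|I_X(\delta,y)-I_X(\delta/2,y)|
\leq C\int_{[1/\delta,4/\delta]\cap(0,T)}|h^{(r)}(t)|\,dt.
\end{equation}

Second, fix $\Lambda>0$ and let $a\geq1$, $1\leq M\leq2Ta$,
$0\leq y\leq\Lambda a$. Then $I_X(a/M,y)=a^{r-1}\E\Psi(X/a)$, where
$\Psi(\infty):=0$ and
\[
\Psi(z):=z^rM\zeta\big(M(z-y/a)\big),\qquad
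\zeta(v):=\int f(w)\vartheta(v-Mw/a)\,dw.
\]
Since $M/a\leq2T$, we have $|\zeta(v)|+|\zeta'(v)|\leq C(1+|v|)^{-r-1}$.
Considering $z\leq2\Lambda+1$ and $z>2\Lambda+1$ separately, we get
\begin{equation}\label{psi}
|\Psi(z)|\leq CM\min(z^r,z^{-1}),\qquad|\Psi'(z)|\leq CM^2(1\wedge z)^{r-1}.
\end{equation}

\begin{lemma}\label{Linv}
Let $X_n\in[0,\infty]$ be random variables whose finite values are
integers in the arithmetic case. Suppose that they satisfy (\ref{hyp})
with $a_n\to\infty$ and $0<\beta<r-1$. Suppose that for some $\gamma>0$,
every test function $f$ and every $\Lambda>0$ there is $C$ such that
\begin{equation}\label{reg}
|I_{X_n}(a_n/M,y)-I_{X_n}(a_n/(2M),y)|\leq Ca_n^{r-1}b_nM^{-\gamma}
\end{equation}
for all large $n$, $M\geq1$ and $0\leq y\leq\Lambda a_n$. Then the
conclusion of part 2) of Theorem \ref{Tloc} holds for $X_n$.
\end{lemma}

\textbf{Proof}. Let $y_n/a_n\to z_0\in(0,\Lambda)$. Summing (\ref{reg})
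over $M,2M,4M,\dots$ gives
\begin{equation}\label{reg2}
|I_{X_n}(a_n/M,y_n)-I_{X_n}(0,y_n)|\leq Ca_n^{r-1}b_nM^{-\gamma}.
\end{equation}
For fixed $M$ the corresponding functions $\Psi$ converge locally
uniformly to $z^r\vartheta_{1/M}(z-z_0)\int f$. By (\ref{psi}) they are
$o((1\wedge z)^\beta)$ at $0$ and at $\infty$, uniformly in $n$. Hence
(\ref{hyp}) implies
\[
\frac{I_{X_n}(a_n/M,y_n)}{a_n^{r-1}b_n}\to g_M(z_0)\int f,\qquad
g_M(z_0):=\int z^r\vartheta_{1/M}(z-z_0)\,\nu(dz).
\]
Taking $\int f=1$, we see from (\ref{reg2}) that the continuous functions
$g_M$ converge uniformly on $(0,\Lambda)$ as $M\to\infty$. As
distributions they converge to $z^r\nu(dz)$. So $\nu$ has a continuous
density $g$, and for every test function
\begin{equation}\label{testlim}
\frac{\E[X_n^rf(X_n-y_n);X_n<\infty]}{a_n^{r-1}b_n}\to z_0^rg(z_0)\int f.
\end{equation}

In the arithmetic case let $\widehat f$ be the convolution of the
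indicator of $[-\pi,\pi]$ with a smooth even probability density
supported in $[-1,1]$. Then $f(0)=\int f=1$, and $f$ vanishes at all other
integers. For integer $y_n$, (\ref{testlim}) reads
$a_nb_n^{-1}\Pb(X_n=y_n)\to g(z_0)$.

In the non-arithmetic case there are test functions
$f_-\leq\mathbf1_{(0,\Delta]}\leq f_+$ with $\int(f_+-f_-)$ arbitrarily
small. To obtain them, take the Beurling--Selberg minorant and majorant
\cite{Va}. Multiply them by $\chi(\delta z)$ and
$\chi(\delta z)/\min_{0\leq v\leq\Delta}\chi(\delta v)$ respectively, where
$\chi$ is a test function with $0\leq\chi\leq1=\chi(0)$ and $\delta$ is
small. Now (\ref{testlim}) gives
$a_nb_n^{-1}\Pb(y_n<X_n\leq y_n+\Delta)\to\Delta g(z_0)$.

In both cases the sequence $y_n$ was arbitrary, so the convergence in
(\ref{loc}) is locally uniform. \fin

\section{The characteristic function of the final product}\label{Schar}

\textbf{Proof of Theorem \ref{Tder}}. We first assume that the number of
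generations is bounded by a constant. Then $\sup_x\E_x\Phi^r<\infty$, and
the identity
\begin{equation}\label{rec}
h_x(t)=\E_x\,e^{it\varphi}\prod_{j=1}^Nh_{x_j}(t)
\end{equation}
may be differentiated $r$ times under the expectation. Moreover, every
kernel $\cB$ with $0\leq\cB\leq\cA$ is nilpotent. Iteration gives, for
bounded nonnegative functions, the comparison principle
\begin{equation}\label{comp}
f\leq\cB f+g,\quad v\geq\cB v+g\quad\Longrightarrow\quad
f\leq\sum_{n\geq0}\cB^ng\leq v.
\end{equation}

Fix $t\in(0,T)$ and regard $h$, $u:=1-h$ and $d_p:=t^p|h^{(p)}|$ as
functions of the type. Put
\[
\cB g(x):=\E_x\sum_jg(x_j)\prod_{i\neq j}|h(x_i)|.
\]
For $2\leq p\leq r$, Leibniz' rule applied to (\ref{rec}) gives
\begin{equation}\label{leib}
d_p\leq\cB d_p+C\sum D(p_0;p_1,\dots,p_k),
\end{equation}
where
\[
D(p_0;p_1,\dots,p_k)(x):=\E_x\Big[(t\varphi)^{p_0}\sumd\prod_{i=1}^kd_{p_i}(x_{j_i})\Big].
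\]
The sum in (\ref{leib}) runs over the \emph{splittings} of $p$. By this we
mean tuples with $k,p_0\geq0$, $p_1,\dots,p_k\geq1$, $p_0+\dots+p_k=p$ and
$p_0+k\geq2$. In a splitting, $p_i<p$ for $i\geq1$, and $p_0+k\leq p$.

\medskip
\emph{Step 1: $d_p\leq C|u|$ for $1\leq p\leq r$.} Let
\[
R:=|u|^2+\cA|u|^2,\qquad v:=1-|h|^2+\tfrac12c_0|u|^2.
\]
Lemma \ref{Lkey} with $f=h$, together with $\cB\leq\cA$, gives
\begin{equation}\label{super}
v\geq\cB v+\tfrac12c_0R,\qquad 0\leq v\leq C|u|.
\end{equation}
By (\ref{rec}), $|1-\E_xe^{it\varphi}|\leq|u(x)|+\cA|u|(x)$. Also
$(\cA|u|)^2\leq K\cA|u|^2$. Hence (A3) implies $t^2\E_x\varphi\leq CR(x)$.
The variable $S:=t\varphi+\sum_j|u(x_j)|$ satisfies $S\leq CW$ and
$S^2\leq2W(t^2\varphi+\sum_j|u(x_j)|^2)$. So (A1) gives
\begin{equation}\label{Smom}
\E_xS^n\leq C\big(t^2\E_x\varphi+\cA|u|^2(x)\big)\leq CR(x),\qquad2\leq n\leq r.
\end{equation}

Consider $w:=u+th'$. Write $h_j,u_j,w_j$ for the values at $x_j$, and
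$h_0,u_0,w_0$ for the same expressions formed from $e^{it\varphi}$. Then
$|u_0|\leq t\varphi$ and $|w_0|\leq(t\varphi)^2/2$. Since
$1-\prod_jh_j=\sum_ju_j\prod_{i<j}h_i$, identity (\ref{rec}) yields
\[
w(x)=\E_x\sum_{j=0}^Nw_j\prod_{i\neq j}h_i
+\E_x\sum_{j=0}^Nu_j\Big(\prod_{i<j}h_i\Big)\Big(1-\prod_{i>j}h_i\Big).
\]
Therefore $|w(x)|\leq\cB|w|(x)+\E_xS^2$. By (\ref{Smom}), (\ref{super}) and
(\ref{comp}) we have $|w|\leq Cv$, and so $d_1\leq C|u|$.

If the claim holds for all orders below $p$, then
$D(p_0;p_1,\dots,p_k)(x)\leq C\E_xS^{p_0+k}\leq CR(x)$ for every splitting
of $p$. By (\ref{leib}), (\ref{super}) and (\ref{comp}),
$d_p\leq Cv\leq C|u|$.

\medskip
\emph{Step 2: marks.} Give each particle an independent Poisson number of
marks with mean $t\varphi$. Let $q_l(x)$ be the $\Pb_x$-probability that
the whole process carries at least $l$ marks. Then
\begin{equation}\label{ql}
c\,\E_x(1\wedge t\Phi)^l\leq q_l(x)\leq\E_x(1\wedge t\Phi)^l,\qquad1\leq l\leq r,
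\end{equation}
and in particular $|u|\leq Cq_1$. Let $e_l(x)$ be the probability that
there are at least $l$ marks and that they do not all lie in the subtree
of one child of the initial particle. Then
\begin{equation}\label{mrca}
q_l=\cB_0q_l+e_l,\qquad
\cB_0g(x):=\E_x\,e^{-t\varphi}\sum_jg(x_j)\prod_{i\neq j}(1-q_1(x_i)).
\end{equation}
We claim that for $2\leq l\leq r-1$ and every splitting of $l$,
\begin{equation}\label{Q}
Q(l_0;l_1,\dots,l_k)(x):=\E_x\Big[(t\varphi)^{l_0}\sumd\prod_{i=1}^kq_{l_i}(x_{j_i})\Big]
\leq Ce_l(x).
\end{equation}
Condition on the first family and fix distinct children $j_1,\dots,j_k$.
The event defining $e_l$ occurs if the initial particle has at least $l_0$
marks and the subtree of $j_i$ has at least $l_i$ marks for each $i$. This
has conditional probability at least
$c(t\varphi/W)^{l_0}\prod_iq_{l_i}(x_{j_i})$. There are at most $W^k$
tuples. Denoting by $X$ the variable in square brackets in (\ref{Q}), we
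get $e_l(x)\geq c\,\E_x[W^{-l_0-k}X]$. By (A1), $\E_x[WX]\leq K\E_xX$.
Jensen's inequality for the measure weighted by $X$ now gives
$e_l(x)\geq cK^{-l_0-k}\E_xX$, which is (\ref{Q}).

\medskip
\emph{Step 3: $d_p\leq Cq_{p\wedge l}$ for $1\leq p\leq r$ and
$1\leq l\leq r-1$.} For $l=1$ this follows from Step 1. Let $l\geq2$ and
assume the claim for $l-1$. Only $p\geq l$ needs proof. For such $p$ we
know that $d_p\leq Cq_{l-1}$. Since
\[
1-e^{-t\varphi}\prod_{i\neq j}(1-q_1(x_i))\leq t\varphi+\sum_{i\neq j}q_1(x_i),
\]
estimate (\ref{Q}) gives
\[
\cB d_p\leq\cA d_p\leq\cB_0d_p+CQ(1;l-1)+CQ(0;l-1,1)\leq\cB_0d_p+Ce_l.
\]

Now take a splitting of $p$. We have
$p_0+\sum_{i\geq1}(p_i\wedge(l-1))\geq l$. Indeed, either this sum equals
$p$, or some term with $i\geq1$ equals $l-1$ and another term is positive.
So we can choose integers $0\leq l_0\leq p_0$ and
$0\leq l_i\leq p_i\wedge(l-1)$, $i\geq1$, with sum $l$. Relabel so that the
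positive ones among $l_1,\dots,l_k$ are $l_1,\dots,l_{k'}$. Then
$(l_0;l_1,\dots,l_{k'})$ is a splitting of $l$. Use $d_{p_i}\leq Cq_{l_i}$
for $i\leq k'$ and $d_{p_i}\leq C$ for $i>k'$. The unused factors
contribute at most
\[
C(t\varphi)^{p_0-l_0}N^{k-k'}\leq CW^{r-l_0-k'}.
\]
By (A1) and (\ref{Q}),
$D(p_0;p_1,\dots,p_k)\leq CQ(l_0;l_1,\dots,l_{k'})\leq Ce_l$.

Thus (\ref{leib}) becomes $d_p\leq\cB_0d_p+Ce_l$. By (\ref{mrca}) and
(\ref{comp}), $d_p\leq Cq_l$. The case $l=r-1$, combined with (\ref{ql}),
is (\ref{der}). No constant depends on the bound for the number of
generations.

\medskip
\emph{Step 4: the general case.} Let $\Phi^{[n]}$ be the product of the
first $n$ generations. It is the total product of a process with types
$(x,j)$, $0\leq j\leq n$, where $j$ is the generation and particles with
$j=n$ produce nothing. This process satisfies Condition A with the same
constants. Since $\Phi^{[n]}\uparrow\Phi$, the characteristic functions of
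$\Phi^{[n]}$ obey (\ref{der}) with $\Phi$ on the right. By the
Riemann--Lebesgue lemma they converge to $h_x$ as distributions. By the
Arzel\`a--Ascoli theorem they converge locally uniformly on $(0,T)$
together with their first $r-1$ derivatives, and the $r$th derivatives
converge weakly. The bounds pass to the limit. \fin

\textbf{Proof of Theorem \ref{Tloc}}. For $M\geq1$ and $t\leq4M/a$ we have
\[
(1\wedge t\Phi)^{r-1}\leq(4M)^\beta(1\wedge\Phi/a)^\beta.
\]
Apply (\ref{dyad}) and (\ref{der}) under $\Pb_x$, and then average over the
initial type. With $\gamma:=r-1-\beta$ this gives
\begin{equation}\label{LP}
|I_\Phi(a/M,y)-I_\Phi(a/(2M),y)|\leq Ca^{r-1}M^{-\gamma}\,\E(1\wedge\Phi/a)^\beta.
\end{equation}
Part 2) now follows from Lemma \ref{Linv}.

For part 1) take a test function $f\geq0$ with $f\geq1$ on $[0,\Delta]$,
and put $a=y$. Sum (\ref{LP}) over $M=1,2,4,\dots$ and bound $I_\Phi(y,y)$
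by (\ref{psi}) with $M=1$. We obtain
\[
y^r\Pb(y<\Phi\leq y+\Delta)\leq I_\Phi(0,y)\leq Cy^{r-1}\E(1\wedge\Phi/y)^\beta.
\]
\fin

\textbf{Proof of Corollaries \ref{Crv} and \ref{Cgen}}. For the first, take
$\beta\in(\kappa,r-1)$, any sequence $a_n\to\infty$, and
$b_n:=\Pb(\Phi>a_n)$. By Karamata's theorem
$\E(1\wedge\Phi/a_n)^\beta\sim b_n\beta/(\beta-\kappa)$. So (\ref{hyp})
holds with $g(z)=\kappa z^{-\kappa-1}$.

For the second, let $\varphi=1$ in generation $n$ and $\varphi=0$ in the
other generations, so that $\Phi_n=\|\mathbf Z(n)\|$. By Lemma \ref{LE},
Condition A holds uniformly in $n$. Hypothesis (\ref{hyp}) holds with
$b_n:=\Pb(\mathbf Z(n)\neq\mathbf0)$. \fin

\section{Proof of Theorem \protect\ref{Tlife}}\label{Slife}

As in \cite{KKS,V2}, we split the population into clans according to the
time of immigration. The following scheme will also cover polling
systems. Types are countable, each type has a \emph{level} in
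$\mathbb N_0$, and there are at most $m$ types of each level. Given a
random environment $\HH$, the reproduction laws satisfy Condition E with
nonrandom constants, and the clans $k=0,1,\dots$ are independent. Clan $k$
is founded by $\eta_k$ particles with levels in $[k,k+m]$, together with an
amount $\psi_k$ of product, and $\E_\HH(1+\eta_k+\psi_k)^r\leq K$.

Let $\Theta_k$ be the total product of clan $k$, including $\psi_k$. Let
$L_k$ be the supremum of the levels of its members, with $L_k:=-1$ if there
are none. For a random index $\Upsilon\in\mathbb N_0$ put
\[
\Theta:=\sum_{i=0}^{\Upsilon}\Theta_i,\qquad
\Theta^{(k)}:=\sum_{i=0}^{\Upsilon\wedge k}\Theta_i.
\]

\begin{lemma}\label{Lclan}
Let $0<\kappa<r-1$, and assume the following, where probabilities are
averaged over the environment.
\begin{itemize}
\item[(a)] The event $\{\Upsilon\geq k\}$ is determined by
$(L_i\wedge k)_{i<k}$.
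\item[(b)] $\Theta_k$ is independent of $\{\Upsilon\geq k-m\}$, and
$\Pb(\Upsilon\geq k)\leq Ce^{-ck}$.
\item[(c)] $\Pb_x(\Phi>y)\leq Cy^{-\kappa}$ for all types $x$ and all $y>0$.
\item[(d)] For infinitely many $k$ the limit
$C_k:=\lim_{y\to\infty}y^\kappa\Pb(\Theta^{(k)}>y)$ exists and is positive.
\end{itemize}
Then (\ref{life}) holds with some $C_I\in(0,\infty)$.
\end{lemma}

\textbf{Proof}. \emph{Step 1: the tail.} Let $\mathcal X_i$ be the set of
types with levels in $[i,i+m]$. By Minkowski's inequality, applied given
the founders of clan $i$,
\[
\E_\HH(1\wedge\Theta_i/a)^r
\leq C\Big(a^{-r}+\sum_{x\in\mathcal X_i}\E_{\HH,x}(1\wedge\Phi/a)^r\Big).
\]
So (c) gives $\E(1\wedge\Theta_i/a)^r\leq Ca^{-\kappa}$ for $a\geq1$. Since
$\Theta-\Theta^{(k)}\leq\sum_{i>k}\Theta_i\mathbf1\{\Upsilon\geq i-m\}$,
Minkowski's inequality and (b) yield
\begin{equation}\label{rem}
\E\Big(1\wedge\frac{\Theta-\Theta^{(k)}}a\Big)^r\leq Ce^{-ck}a^{-\kappa},
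\qquad\E\Big(1\wedge\frac\Theta a\Big)^r\leq Ca^{-\kappa}.
\end{equation}
Hence the $C_k$ increase to a limit $C_I\in(0,\infty)$. For $0<\delta<1$,
all limit points of $y^\kappa\Pb(\Theta>y)$ lie between $C_k$ and
$C_k(1-\delta)^{-\kappa}+Ce^{-ck}\delta^{-\kappa}$. Letting $k\to\infty$ and
then $\delta\to0$ proves the first relation in (\ref{life}).

\medskip
\emph{Step 2: one clan.} Fix $\HH$ and $n\in\{-1,0,\dots,\infty\}$. Let
$\rho(x)$ be the probability that a particle of type $x$ and all its
descendants have levels at most $n$. Then $\rho(x)=0$ if the level of $x$
exceeds $n$, and $\rho(x)\geq\varepsilon$ otherwise. Conditioning on this
event gives a branching process whose reproduction law has density
$\prod_j\rho(x_j)/\rho(x)$ with respect to the original one. Remove the
types of level above $n$ from $J_x$. The new process then satisfies
Condition E with $K/\varepsilon$ and $\varepsilon^r$ in place of $K$ and
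$\varepsilon$. By Lemma \ref{LE} and Theorem \ref{Tder}, its characteristic
function $\tilde h_x$ satisfies
\[
\rho(x)\,t^p|\tilde h_x^{(p)}(t)|\leq C\,\E_{\HH,x}(1\wedge t\Phi)^{p\wedge(r-1)}.
\]
For $0<t<T$ put
\[
\mu_i(t):=t^{r-1}+\sum_{x\in\mathcal X_i}\E_{\HH,x}(1\wedge t\Phi)^{r-1},
\qquad\theta(p):=1\wedge\frac p{r-1}.
\]
Then $\mu_i\leq C$, $\E\mu_i(t)\leq Ct^\kappa$ by (c), and $\theta$ is
subadditive. We have
\[
\E_\HH[e^{it\Theta_i};L_i\leq n]=\E_\HH\,e^{it\psi_i}\prod_x\rho(x)\tilde h_x(t),
\]
where the product runs over the types of the founders, with multiplicity.
Leibniz' rule, Jensen's inequality and the moment bound for
$(\eta_i,\psi_i)$ give
\begin{equation}\label{oneclan}
t^p\Big|\frac{d^p}{dt^p}\E_\HH[e^{it\Theta_i};L_i\leq n]\Big|
\leq C\mu_i(t)^{\theta(p)},\qquad1\leq p\leq r.
\end{equation}

\medskip
\emph{Step 3: finitely many clans.} Let $k\geq1$ and
$\chi_{i,n}(t):=\E_\HH[e^{it\Theta_i};L_i\wedge k=n]$ for $-1\leq n\leq k$.
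Each $\chi_{i,n}$ is one of the functions in (\ref{oneclan}) or a
difference of two of them. Thus
\[
\sum_n|\chi_{i,n}|\leq1,\qquad
\sum_nt^p|\chi_{i,n}^{(p)}|\leq Ck\,\mu_i^{\theta(p)}\quad(1\leq p\leq r).
\]
By (a), for $j\leq k$ the event $\{\Upsilon\wedge k=j\}$ has the form
$\{(L_i\wedge k)_{i\leq j}\in\mathcal S_j\}$. Hence
\[
\E_\HH e^{it\Theta^{(k)}}=\sum_{j=0}^k\ \sum_{(n_0,\dots,n_j)\in\mathcal S_j}\
\prod_{i=0}^j\chi_{i,n_i}(t).
\]
Differentiate $r$ times, take absolute values, and extend the inner sum to
all $(n_0,\dots,n_j)$, so that it factorizes. The derivatives can be
distributed in at most $(k+1)^r$ ways. In each of them at most $r$ factors
are differentiated, and their exponents $\theta(p_i)$ add up to at least
$1$. Therefore
\[
t^r\Big|\frac{d^r}{dt^r}\E_\HH e^{it\Theta^{(k)}}\Big|
\leq Ck^{2r+1}\sum_{i=0}^k\mu_i(t).
\]
Apply (\ref{dyad}) under $\Pb_\HH$ and average. This gives
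\begin{equation}\label{finite}
|I_{\Theta^{(k)}}(a/M,y)-I_{\Theta^{(k)}}(a/(2M),y)|
\leq Ck^{2r+2}(a/M)^{r-1-\kappa}.
\end{equation}

\medskip
\emph{Step 4: all clans.} Let $a\geq1$, $1\leq M\leq2Ta$ and
$0\leq y\leq\Lambda a$. By (\ref{psi}), for $0\leq z\leq z'$,
\[
|\Psi(z')-\Psi(z)|\leq CM^2\,(1\wedge(z'-z))\,(1\wedge z')^{r-1}.
\]
H\"older's inequality and (\ref{rem}) give
\begin{equation}\label{approx}
|I_\Theta(a/M,y)-I_{\Theta^{(k)}}(a/M,y)|\leq CM^2e^{-ck}a^{r-1-\kappa}.
\end{equation}
Fix $\beta\in(\kappa,r-1)$. For $M\leq Ta$ we choose the number of clans
according to the frequency: $k:=\lceil C'\log(2M)\rceil$ with $C'$ large.
Use (\ref{finite}), and use (\ref{approx}) for $M$ and $2M$. We obtain
\[
|I_\Theta(a/M,y)-I_\Theta(a/(2M),y)|\leq Ca^{r-1-\kappa}M^{-(r-1-\beta)}.
\]
For $M>Ta$ the left side is zero. So (\ref{reg}) holds for $X_n=\Theta$,
any $a_n\to\infty$, and $b_n=a_n^{-\kappa}$. By Step 1, (\ref{hyp}) holds
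with $g(z)=\kappa C_Iz^{-\kappa-1}$. Lemma \ref{Linv} completes the
proof. \fin

\textbf{Proof of Theorem \ref{Tlife}}. Let the level of a particle be its
generation. Clan $0$ is founded by $\mathbf V(0)$, and clan $k\geq1$ by
$(\eta(k);\psi(k))$. Then
$\Upsilon=\min\{n:L_i<n\text{ for all }i\leq n\}$, and the two definitions
of $\Theta$ agree. This gives (a), while (c) follows from (\ref{tail}).

The event $\{\Upsilon\geq k-m\}$ and clan $k$ involve different particles
and disjoint parts of the environment, so they are independent. The
exponential bound in (b) is due to Key \cite{Key}; we recall a short
argument. Since $\alpha<0$ and the means are bounded, there are $n_0$ and
$s\in(0,1)$ with $\varrho:=\E\|\Pi_{n_0}\|^s<1$. Jensen's inequality under
$\Pb_\HH$ gives
\[
\E[\|\mathbf V(n_0)\|^s\,|\,\mathbf V(0)=\mathbf v]\leq\varrho\|\mathbf v\|^s+C.
\]
Also $\Pb(\mathbf V(n_0)=\mathbf0\,|\,\mathbf V(0)=\mathbf v)>0$ for every
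$\mathbf v$. By the geometric drift criterion \cite[Chapter 15]{MT}, the
hitting time of $\mathbf0$ has an exponential moment.

For (d), write $\Theta^{(k)}=\Theta'+\Phi'$, where $\Phi'$ is the product of
the particles of levels at least $k$. Let
$\mathbf V:=\mathbf V(k)\mathbf1\{\Upsilon\geq k\}$. Both $\Theta'$ and
$\|\mathbf V\|$ have finite $r$th moments. Given $\mathbf V=\mathbf v$, the
variable $\Phi'$ has the law of $\Phi$ given $\mathbf Z(0)=\mathbf v$. A
union bound over the initial particles gives
\[
\Pb(\Phi>y\,|\,\mathbf Z(0)=\mathbf v)\leq C\|\mathbf v\|^{1+\kappa}y^{-\kappa}.
\]
Since $1+\kappa<r$, dominated convergence yields
$y^\kappa\Pb(\Phi'>y)\to\E C(\mathbf V)$, where $C(\mathbf0):=0$. Adding
$\Theta'$ does not change this limit, because $\Pb(\Theta'>y)=O(y^{-r})$.
The limit is positive because $\Theta^{(k)}\geq\Theta_0$. Thus Lemma
\ref{Lclan} applies. \fin

\section{Polling systems}\label{Spoll}

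We consider the systems of Examples 21 and 22 of \cite{V2}, which extend
those of MacPhee, Menshikov, Petritis and Popov \cite{MMPP}. One server
visits stations $1,\dots,m$ in cyclic order. At the beginning of each cycle
the following parameters are drawn for every station $i$, in an iid manner
from cycle to cycle:
\begin{itemize}
\item the law of the service time $\tau_i$, and the rates $\lambda_{ij}$ of
Poisson arrivals to station $j$ during service at $i$;
\item the probabilities $\gamma_{ij}$ that a served customer joins queue
$j$, and the probability $\gamma_{i0}$ that the customer leaves;
\item the discipline, gated or exhaustive;
\item the law of the switch-over time $\sigma_i\geq0$ to the next station,
and the arrival rates $\lambda'_{ij}$ during it.
\end{itemize}
Given the parameters $\HH$, all these random elements are independent.
When the system becomes empty, the server parks. Let $\Theta_P$ be the
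length of a busy period started by one customer at station $1$.

\medskip
\textbf{Condition P.} Almost surely and with nonrandom constants,
\[
\varepsilon\leq\lambda_{ij}\leq K,\qquad\lambda'_{ij}\leq K,\qquad
\gamma_{i0}\geq\varepsilon,\qquad\E_\HH(\tau_i^r+\sigma_i^r)\leq K,
\]
and $\E_\HH(1-\cos t\tau_i)\geq c_Tt^2$ for all $T$ and $|t|\leq T$.
Whenever station $i$ is served exhaustively,
$\lambda_{ii}\E_\HH\tau_i+\gamma_{ii}\leq1-\varepsilon$.
\medskip

The inequality for $1-\cos t\tau_i$ holds, for instance, if the service
laws are drawn from a finite set of non-arithmetic laws. It also holds for
exponential laws with rates in a compact subset of $(0,\infty)$.

If the server never parks, the queue lengths at the beginnings of cycles
form an $m$-type branching process with immigration in random environment,
with time as the final product (Resing \cite{Res}; \cite[Theorem 24]{V2}).
This is the \emph{associated process}. Without immigration it describes
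the system with zero switch-over times.

\begin{theorem}\label{Tpoll}
Assume Condition P. Suppose that the associated process has $\alpha<0$ and
satisfies (\ref{tail}) with $0<\kappa<r-1$. Then there is
$C_P\in(0,\infty)$ such that, for every $\Delta>0$, as $y\to\infty$,
\[
\Pb(\Theta_P>y)\sim C_Py^{-\kappa},\qquad
\Pb(y<\Theta_P\leq y+\Delta)\sim\kappa C_P\Delta\,y^{-\kappa-1}.
\]
\end{theorem}

For gated service, Condition P implies the positivity and moment hypotheses
of Theorem \ref{TV}, so one may assume Condition T in place of
(\ref{tail}). Theorem 25 of \cite{V2}, which does not require uniform
bounds on the parameters, gives
$C_1y^{-\kappa}\leq\Pb(\Theta_P>y)\leq C_2y^{-\kappa}$ for large $y$.

\medskip
\textbf{Proof}. Consider the server that never parks, and number its visits
$0,1,2,\dots$. Regard each single service as a particle. Its type and its
level are the number of the visit in which it takes place, and its product
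is its duration. Its children are the first services of the customers
arriving during it, together with the next service of the same customer if
there is one. The level of a child is determined by its station, the level
of the parent and the discipline. So there are $m$ possible types of
children. Clan $0$ is founded by the initial customer. Clan $k\geq1$ is
founded by the arrivals during the switch-over preceding visit $k$, and
$\psi_k$ is the length of that switch-over.

We check Condition E. The moment bounds follow from Condition P. For a
multiset $\mathbf k$ of fewer than $r$ possible types, the Poisson formula
and $\gamma_{i0}\geq\varepsilon$ give
\[
\Pb_\HH(\text{the children form }\mathbf k,\ \tau_i\in dz)
\geq c\,\tilde\nu(dz),
\]
where $\tilde\nu(dz):=(1\wedge z)^re^{-mKz}\Pb_\HH(\tau_i\in dz)$. Restricting
to $\delta\leq z\leq1/\delta$, we have for $|t|\leq T$
\[
\int(1-\cos tz)\,\tilde\nu(dz)\geq\delta^re^{-mK/\delta}
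\big(c_T-\delta^2-\delta\,\E_\HH\tau_i^3\big)t^2.
\]
For small $\delta=\delta(T)$ the right side is at least $c'_Tt^2$. The case
$t=1$ bounds the mass of $\tilde\nu$ from below. Normalizing $\tilde\nu$
gives Condition E.

The system is empty at the end of visit $n$ exactly when $L_i\leq n$ for all
$i\leq n$. Hence $\Theta_P=\sum_{i\leq\Upsilon}\Theta_i$ with
\[
\Upsilon:=\min\{n\geq0:L_i\leq n\text{ for all }i\leq n\},
\]
and hypothesis (a) of Lemma \ref{Lclan} holds. Hypothesis (c) is a
consequence of (\ref{tail}).

Next, the work and the arrivals generated by one customer within one visit
have bounded $r$th moments. This is clear for a gated visit. In an
exhaustive visit the services form a Galton--Watson process $Y_n$ with
mean at most $1-\varepsilon$. Use the Marcinkiewicz--Zygmund inequality,
the bound $\sqrt z\leq\delta z+C_\delta\mathbf1\{z>0\}$, and
$\Pb_\HH(Y_n>0)\leq(1-\varepsilon)^n$. For the $L^r$ norms under $\Pb_\HH$
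they give
\[
\|Y_{n+1}\|_r\leq(1-\varepsilon)\|Y_n\|_r+C\|\sqrt{Y_n}\|_r
\leq(1-\varepsilon/2)\|Y_n\|_r+C(1-\varepsilon)^{n/r}.
\]
Thus $\sum_n\|Y_n\|_r\leq C$, and the claim follows from Minkowski's
inequality. Consequently the offspring, immigration and product of the
associated process have bounded $r$th moments.

From any state the associated process moves to $\mathbf0$ in one step with
positive probability. The drift argument of Section \ref{Slife} therefore
applies to it. Since $\Upsilon$ is at most $m$ times the length of its life
period, $\Pb(\Upsilon\geq k)\leq Ce^{-ck}$. The event $\{\Upsilon\geq k-m\}$
concerns only cycles preceding the one in which clan $k$ is founded. This
proves (b).

Finally, let $k$ be a multiple of $m$. The proof of (d) in Section
\ref{Slife} applies, with $\mathbf V$ the vector of queue lengths at the
beginning of visit $k$, multiplied by $\mathbf1\{\Upsilon\geq k\}$. Lemma
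\ref{Lclan} now gives the result. \fin

For $\kappa<1$ the busy period is finite but has infinite mean. This is the
null recurrent phase found in \cite{MMPP}. To follow the system in real
time, suppose that customers reach the parked server at total rate
$\lambda_0>0$ and choose their station with fixed probabilities. Each busy
period uses fresh parameters, and its cycles begin at the station of its
first customer.

\begin{corollary}
Suppose that the hypotheses of Theorem \ref{Tpoll} hold for each starting
station, with the same $\kappa\in(0,1)$. Let $\bar C_P$ be the average of
$C_P$ over the starting station. If the system is empty at time $0$, then
\[
\Pb(\text{the system is empty at time }t)\sim
\frac{\sin\pi\kappa}{\pi\lambda_0\bar C_P}\,t^{\kappa-1},\qquad t\to\infty.
\]
\end{corollary}

\textbf{Proof}. Let $F$ be the law of an idle period plus the following busy
period, and let $U$ be its renewal measure. The law $F$ is non-arithmetic.
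The idle period is exponential and independent of the busy period, so
Theorem \ref{Tpoll} gives
\[
F((y,\infty))\sim\bar C_Py^{-\kappa},\qquad F((y,y+1])=O(y^{-\kappa-1}).
\]
Under these two conditions the strong renewal theorem holds (Vatutin and
Topchii \cite{VT}; see \cite[Theorem 1.4 and (1.15)]{CD}). It states that,
for every $\Delta>0$,
\[
U((t-\Delta,t])\sim\frac{\Delta\sin\pi\kappa}{\pi\bar C_P}\,t^{\kappa-1}.
\]
The required probability equals $\int_{[0,t]}e^{-\lambda_0(t-s)}U(ds)$. The
range $s\leq t/2$ contributes an exponentially small amount. On the
remaining range, bound the exponential above and below by step functions of
mesh $\Delta$, use dominated convergence, and let $\Delta\to0$. \fin

For $\kappa<1/2$ the tail asymptotics of $F$ alone would not imply the
strong renewal theorem \cite{CD}, so the local estimate is essential in
this proof.

\end{document}
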